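\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lem}[theorem]{Lemma}
\newtheorem{Kor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}
\title{The Exact Information Loss of Ordinal Patterns in the Context of Long-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ordinal methods study the dependence between two time series through the order of their values alone. We determine how much of the dependence is lost in this way. Consider a bivariate Gaussian time series with stationary increments and arbitrary Hurst parameters $H_1,H_2\in(0,1)$. We prove that the log-likelihood ratio against independence of the two ordinal patterns of length $n$ equals that of the complete observations minus an explicit linear combination of the ranges of the two paths, up to an error of smaller order. Hence the patterns retain the full mutual information rate, and the total loss has exact order $n^{\max(H_1,H_2)}$. Central and non-central limit theorems follow. Under long-range dependence the limit is a weighted sum of ranges of fractional Brownian motions. We also obtain a two-term expansion for the logarithmic error probability of the best ordinal test of independence.
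\end{abstract}

\begin{highlights}
\item The dependence lost by ordinal patterns is proportional to the ranges of the paths, with explicit constants
\item Long-range dependent, short-range dependent, antipersistent and mixed cases are covered
\item Limit theorems are proven for the optimal ordinal test statistic
\end{highlights}
\end{frontmatter}

\section{Introduction}

Ordinal time series analysis started from the observation that little is lost when values are replaced by their order. The permutation entropy of \citet{BP} coincides with the Kolmogorov--Sinai entropy for piecewise monotone interval maps \citep{BKP} and with the entropy rate for ergodic sources over a finite alphabet \citep{AKK}. For pairs of processes over finite alphabets, the mutual information of the patterns of length $n$ differs from that of the values by $O(\log n)$, see \citet[Lemma 4]{HN}. That argument counts the words belonging to a pattern and does not apply to real-valued series, for which the mutual information of patterns is nevertheless in use, e.g.\ in \citet{GK}.

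In statistics, \citet{S14} proposed to measure dependence by the probability that two series show the same pattern. \citet{SD} developed the limit theory under short-range dependence. Following work on a single series by \citet{SK} and \citet{Betken}, \citet{NS} treated two Gaussian series with long-range dependent increments. They proved that the frequency of coincident patterns of a fixed length is asymptotically normal if both Hurst parameters are below $3/4$, and that it has a limit of Rosenblatt type if one of them exceeds $3/4$.

These results describe one statistic. They leave open how much of the dependence can be seen by \emph{any} ordinal method, and how the answer is affected by long memory. For independent observations from a Gaussian copula, the rank likelihood was analyzed under local alternatives by \citet{HNW}. There, the normalized ranks estimate a fixed transformation of the data. This fails for integrated series, where even the classical rank correlations have random limits \citep{XZ}.

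We answer the question for Gaussian increments. Theorem \ref{th:main} shows that the information lost by each series is a constant times the length of the interval it has visited. The constant is a Szeg\H{o} integral over spatial frequencies. To our knowledge, the size of this loss was not known even for two correlated Gaussian random walks. The proof starts from the relation between information and filtering error of \citet{Duncan}, in the pointwise form of \citet{VW}. Its main new ingredients are a dimension-free approximation of the covariance of a truncated normal vector and a ratio limit theorem for level crossings which is uniform in the level.

Section 2 contains the framework and the result on truncated normal vectors. In Section 3 we state the main theorem and derive limit theorems and optimal tests from it. Section 4 treats fractional Gaussian noise, and Section 5 concludes. The longer proofs are given in the appendix.

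\section{Mathematical framework}

Let $Y_j=(Y_j^{(1)},Y_j^{(2)})^t$, $j\in\Z$, be a centered stationary Gaussian process with spectral density $f$, normalized by
\[
\E\,Y_{j+k}Y_j^t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\dd\lambda .
\]
Let $d_1,d_2\in(-\frac12,\frac12)$ and $f_0(\lambda)=(|\lambda|^{d_p+d_q}f_{pq}(\lambda))_{p,q=1,2}$. We write $\preceq$ for the semidefinite order and use the following conditions.
\begin{itemize}
\item[\textbf{(A)}] As a function on the circle, $f$ is continuous away from $0$, and $C^{-1}\Id\preceq f_0(\lambda)\preceq C\,\Id$ for $0<|\lambda|\le\pi$ and some constant $C$.
\item[\textbf{(B)}] The matrix $f_0(\lambda)$ converges as $\lambda\downarrow0$.
\end{itemize}
Condition (A) is assumed throughout. Condition (B) is the spectral form of multivariate long memory, cf.\ \citet{KP}, and is needed only to identify limit distributions. Both hold if the components of a causal, invertible vector ARMA process with nonsingular innovations are fractionally integrated. We put
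\[
H_p=d_p+\tfrac12,\qquad d^*=\max(d_1,d_2),\qquad H^*=d^*+\tfrac12,\qquad P^*=\{p:d_p=d^*\}.
\]
The observed series are $X_0^{(p)}=0$, $X_j^{(p)}=Y_1^{(p)}+\dots+Y_j^{(p)}$, with \emph{ranges}
\[
R_n^{(p)}=\max_{0\le j\le n}X_j^{(p)}-\min_{0\le j\le n}X_j^{(p)} .
\]
By (A), $\sigma_p^2(k):=\Var X^{(p)}_{|k|}$ is of exact order $|k|^{2H_p}$. By Gaussian chaining, all moments of $n^{-H_p}R_n^{(p)}$ are bounded, and $\E R_n^{(p)}$ is of exact order $n^{H_p}$. Under (B), dominated convergence shows that the covariances of $(n^{-H_p}X^{(p)}_{\lfloor nt\rfloor})_{p=1,2}$ converge. This process is tight, so it converges weakly to a bivariate fractional Brownian motion $B=(B^{(1)},B^{(2)})$. The range of $B^{(p)}$ on $[0,1]$ is denoted by $\mathcal R^{(p)}$.

The \emph{information density} $i(U;V)$ is the logarithm of the density of the law of $(U,V)$ with respect to the product of its marginals, evaluated at $(U,V)$. It is the log-likelihood ratio against independence, and its mean is the mutual information. The conditional version $i(U;V\mid W)$ is defined in the same way from the conditional laws. With $Y^{(p)}=(Y^{(p)}_1,\dots,Y^{(p)}_n)^t$, we set
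\[
\Lambda_n=i(Y^{(1)};Y^{(2)}),\qquad I_n=\E\Lambda_n,\qquad \gamma^2=\frac{|f_{12}|^2}{f_{11}f_{22}} .
\]
For a scalar or matrix function $\phi$, let $T(\phi)$ be the (block) Toeplitz matrix with entries $\frac1{2\pi}\int e^{i(j-k)\lambda}\phi(\lambda)\dd\lambda$, $1\le j,k\le n$. Thus $\Gamma=T(f)$ is the covariance matrix of $(Y^{(1)},Y^{(2)})$, with blocks $\Gamma_{pq}=T(f_{pq})$. Szeg\H{o}'s theorem states that $n^{-1}\log\det T(\phi)\to\frac1{2\pi}\int\log\det\phi$ if $\phi$ is positive definite and both $\phi$ and $\log\det\phi$ are integrable; see \citet{WM} for the matrix case. The following facts about the complete observations are classical.

\begin{Lem}\label{lem:metric}
We have
\[
\frac{I_n}n\to I:=-\frac1{4\pi}\int_{-\pi}^\pi\log(1-\gamma^2)\dd\lambda,\qquad
\frac{\Lambda_n-I_n}{\sqrt n}\xrightarrow{\mathcal D}v\,\mathcal N,
\]
where $v^2=\frac1{2\pi}\int_{-\pi}^\pi\gamma^2\dd\lambda$ and $\mathcal N$ is standard normal. Under (B), this holds jointly with the convergence to $B$, and $\mathcal N$ is independent of $B$.
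\end{Lem}
\begin{pf}
Let $\rho_1,\dots,\rho_n$ be the canonical correlations of $Y^{(1)}$ and $Y^{(2)}$. Then $I_n=-\frac12\sum\log(1-\rho_j^2)$ and $\Lambda_n-I_n=\frac12\sum\rho_j(\zeta_j^2-\tilde\zeta_j^2)$, where the $\zeta_j,\tilde\zeta_j$ are independent standard normal linear functions of the data. Apply Szeg\H{o}'s theorem after multiplying the off-diagonal entries of $f$ by $t\in[0,1]$. This gives $n^{-1}\sum\log(1-t^2\rho_j^2)\to\frac1{2\pi}\int\log(1-t^2\gamma^2)$. The case $t=1$ is the first claim. Dividing by $t^2$ and letting $t\to0$ yields $n^{-1}\sum\rho_j^2\to v^2$, so Lyapunov's theorem applies. Finally, vectors of multiple Wiener integrals with convergent covariances and asymptotically normal components are jointly asymptotically normal \citep{PT}, and the first and second chaos are orthogonal. \hfill$\Box$
\end{pf}

Given its ordinal pattern, a Gaussian path is a normal vector restricted to a cone, which is an orthant in suitable coordinates. In fixed dimension, a distribution that is pressed against the boundary of an orthant is known to be approximately exponential, cf.\ \citet{BG}. We need a result for growing dimension, where the accumulated interaction of the coordinates is not negligible. Let $\psi(A)=A(\Id+A)^{-1}$, and let $\|\cdot\|_1$ be the trace norm.

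\begin{theorem}\label{th:orthant}
Let $s_1,\dots,s_k$ be a basis of $\R^k$ and $h\in\R^k$. Let $g$ have a density proportional to $e^{-V(g)}$ on $(0,\infty)^k$, where $V(g)=\frac12|\sum_ig_is_i-h|^2$. Put $m_i=\E g_i$ and $\eta_i=m_i|s_i|$. Then $\E|m_i\,\partial_iV(g)-1|\le2\eta_i$ for every $i$, and
\[
\Big\|\Cov\Big(\sum_ig_is_i\Big)-\psi\Big(\sum_im_i^2s_is_i^t\Big)\Big\|_1\le21\sum_i\eta_i^3 .
\]
\end{theorem}
The proof is given in Appendix B.

\section{Dependence between ordinal patterns}

The ordinal pattern $\Pi(x_0,\dots,x_n)$ of distinct numbers is the permutation $(\pi_0,\dots,\pi_n)$ for which $x_{\pi_0}>\dots>x_{\pi_n}$. Ties have probability zero in our setting.

\begin{definition}
Let $\Pi^{(p)}=\Pi(X_0^{(p)},\dots,X_n^{(p)})$. The ordinal information density and the ordinal mutual information are
\[
\Lambda_n^{\ord}=i(\Pi^{(1)};\Pi^{(2)}),\qquad I_n^{\ord}=\E\Lambda_n^{\ord}.
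\]
\end{definition}

A statistic is invariant under strictly increasing transformations of each series if and only if it is a function of $(\Pi^{(1)},\Pi^{(2)})$. This covers the estimators of ordinal pattern dependence for all pattern lengths and delays. Hence $I_n-I_n^{\ord}$ is the information which every ordinal method has to give up.

To describe it, define for $\xi\ne0$ and integrable even functions $\phi$
\begin{align}
\omega_p(\xi,\lambda)&=\frac{|1-e^{i\lambda}|^2}{\xi^2}\sum_{k\in\Z}e^{-\xi^2\sigma_p^2(k)/2}e^{-ik\lambda},\notag\\
a_p[\phi](\xi)&=\frac1{2\pi}\int_{-\pi}^\pi\phi(\lambda)\,\omega_p(\xi,\lambda)\dd\lambda .\label{eq:a}
\end{align}
We have $\omega_p\ge0$, because $e^{-\xi^2\sigma_p^2(k)/2}=\E\exp(i\xi(X^{(p)}_{j+k}-X^{(p)}_j))$ is a positive definite sequence. Put
\begin{equation}\label{eq:c}
c_p=\frac1{4\pi}\int_{\R}\log\frac{1+a_p[(f^{-1})_{pp}](\xi)}{1+a_p[1/f_{pp}](\xi)}\dd\xi .
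\end{equation}
This constant is finite by Lemma \ref{lem:weight}. Note that $(f^{-1})_{pp}=1/(f_{pp}(1-\gamma^2))$ and that $\xi^2\omega_p(\xi,\lambda)\to|1-e^{i\lambda}|^2$ uniformly as $|\xi|\to\infty$. Therefore $c_1,c_2>0$ unless the two series are independent. Our main result reads as follows.

\begin{theorem}\label{th:main}
Under (A),
\[
\E\,\Big|\Lambda_n^{\ord}-\Big(\Lambda_n-c_1R_n^{(1)}-c_2R_n^{(2)}\Big)\Big|=o\big(n^{H^*}\big).
\]
\end{theorem}

The proof occupies Appendices C and D. The reason for the appearance of the range is the following. Near a level where the path has left $\ell$ points per unit length, the pattern determines an increment up to a squared error of order $1/\ell$. About $\ell$ increments start in a unit interval at that level. So each unit interval contributes a total error of order one, however often it has been visited.

Taking expectations gives the size of the loss.

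\begin{Kor}\label{cor:MI}
We have $I_n^{\ord}=I_n-c_1\E R_n^{(1)}-c_2\E R_n^{(2)}+o(n^{H^*})$. In particular $I_n^{\ord}/n\to I$, and for dependent series $I_n-I_n^{\ord}$ is of exact order $n^{H^*}$. Under (B),
\[
n^{-H^*}\big(I_n-I_n^{\ord}\big)\to\sum_{p\in P^*}c_p\,\E\mathcal R^{(p)} .
\]
\end{Kor}

\subsection{Limit theorem in case of long-range dependence}

Here at least one series has long-range dependent increments. The memory of the other one is arbitrary.

\begin{theorem}\label{th:LRD}
Assume (A), (B) and $d^*>0$. Then
\[
n^{-H^*}\big(\Lambda_n^{\ord}-I_n\big)\xrightarrow{\mathcal D}-\sum_{p\in P^*}c_p\mathcal R^{(p)} .
\]
\end{theorem}
\begin{pf}
By Lemma \ref{lem:metric}, $\Lambda_n-I_n=O_{\Prob}(\sqrt n)=o_{\Prob}(n^{H^*})$. The claim follows from Theorem \ref{th:main} and the continuous mapping theorem. \hfill$\Box$
\end{pf}

The complete log-likelihood ratio is asymptotically normal for all memory parameters. The non-central limit is thus created by the passage to patterns. It occurs for all $d^*>0$, whereas the threshold for the frequency of coincident patterns in \citet{NS} is $d^*=\frac14$.

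\subsection{Limit theorem in case of short-range dependence}

\begin{theorem}\label{th:SRD}
Assume (A). If $d^*<0$, then $n^{-1/2}(\Lambda_n^{\ord}-I_n)\xrightarrow{\mathcal D}v\,\mathcal N$. If $d^*=0$ and (B) holds, then
\[
n^{-1/2}\big(\Lambda_n^{\ord}-I_n\big)\xrightarrow{\mathcal D}v\,\mathcal N-\sum_{p\in P^*}c_p\mathcal R^{(p)},
\]
where $\mathcal N$ is standard normal and independent of $B$.
\end{theorem}
\begin{pf}
Combine Theorem \ref{th:main} with the joint convergence in Lemma \ref{lem:metric}, and note that $R_n^{(p)}=o_{\Prob}(\sqrt n)$ if $d_p<0$. \hfill$\Box$
\end{pf}

\subsection{Optimal ordinal tests of independence}

We test the hypothesis that the two series are independent, with their given marginal laws, against the law specified by $f$. For $\beta\in(0,1)$, let $\alpha_n(\beta)$ be the smallest level of a test that is based on $(\Pi^{(1)},\Pi^{(2)})$ and has power at least $\beta$. The next result is an ordinal counterpart of the expansion of \citet{Strassen} for independent observations.

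\begin{Kor}\label{cor:test}
Assume (A), (B) and $\gamma\not\equiv0$. Let $b_n=n^{\max(1/2,H^*)}$, and let $q_{1-\beta}$ be the $(1-\beta)$-quantile of the limit in Theorem \ref{th:LRD} or \ref{th:SRD}, respectively. Then
\[
-\log\alpha_n(\beta)=I_n+b_nq_{1-\beta}+o(b_n).
\]
In particular, $-n^{-1}\log\alpha_n(\beta)\to I$, which is also the optimal exponent for tests based on the complete observations.
\end{Kor}
\begin{pf}
By a change of measure, the test that rejects on $\{\Lambda_n^{\ord}>t\}$ has level at most $e^{-t}$, and every ordinal test with power at least $\beta$ has level at least $e^{-t}(\beta-\Prob(\Lambda_n^{\ord}>t))$. The limit law is a continuous image of a Gaussian measure. Hence its support is an interval and its quantiles are unique. Choose $t=I_n+b_n(q_{1-\beta}-\varepsilon)$ in the first bound and $t=I_n+b_n(q_{1-\beta}+\varepsilon)$ in the second, and let $\varepsilon\to0$. The same argument for $\Lambda_n$ gives the last claim. \hfill$\Box$
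\end{pf}

\begin{remark}
If $d_1,d_2>0$, a test that rejects for large frequencies of coincident patterns has exponent $0$. Indeed, it rejects whenever both paths are increasing. For $\mathbf 1=(1,\dots,1)^t$ we have $\mathbf 1^t\Gamma_{pp}^{-1}\mathbf 1\le\mathbf 1^tT(1/f_{pp})\mathbf 1\le Cn^{1-2d_p}$. By Lemma \ref{lem:split}, $Y^{(p)}=Y'+cn^{d_p-1/2}\zeta\mathbf 1$ with $c>0$ and a standard normal $\zeta$ independent of $Y'$. So the $p$-th path is increasing with probability at least $\exp(-Cn^{1-2d_p}\log^2n)$. By Corollary \ref{cor:test}, this weakness is due to the statistic and not to the ordinal data.
\end{remark}

\section{Fractional Gaussian noise}

The simulations in \citet{NS} use the model $Y_j^{(1)}=U_j^{(1)}$, $Y_j^{(2)}=\varrho U_j^{(1)}+\sqrt{1-\varrho^2}\,U_j^{(2)}$, where $|\varrho|<1$ and $U^{(1)},U^{(2)}$ are independent standard fractional Gaussian noises with Hurst parameter $H$ and spectral density $f_H$. Conditions (A) and (B) hold, and $I_n=-\frac n2\log(1-\varrho^2)$ does not depend on $H$. Let $a=a_1[1/f_H]$, computed from \eqref{eq:a} with $\sigma_1^2(k)=|k|^{2H}$. Then
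\[
c_1=c_2=c=\frac1{4\pi}\int_\R\log\Big(1+\frac{\varrho^2}{1-\varrho^2}\,\frac{a(\xi)}{1+a(\xi)}\Big)\dd\xi ,
\]
and for a standard fractional Brownian motion $B_H$ we obtain
\[
I_n^{\ord}=-\frac n2\log(1-\varrho^2)-4c\,n^H\,\E\max_{0\le t\le1}B_H(t)+o(n^H).
\]
Thus, for $\varrho\neq0$, the fraction of the information that is lost decays like $n^{H-1}$. For $H=\frac12$ we have $a(\xi)=2(1-e^{-\xi^2/2})/\xi^2$, and the loss is $2c\sqrt{8n/\pi}+o(\sqrt n)$.

\section{Conclusion and outlook}

For Gaussian increments, ordinal patterns carry the entire mutual information rate, whatever the memory of the two series. The memory determines the next term: the loss is proportional to the ranges, so that the more persistent series dominates it. Our proof uses the Gaussian structure and the fact that the coherence is bounded away from one. Non-Gaussian increments and fractionally cointegrated series remain open. It would also be useful to find an easily computed statistic that attains the expansion in Corollary \ref{cor:test}.

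\appendix
\renewcommand\thesection{\Alph{section}}
\renewcommand\theequation{\Alph{section}.\arabic{equation}}

\section{Preliminary results}

The letter $C$ denotes constants that do not depend on $n$, and $n$ is assumed to be large. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. For $A,A'\succeq0$, the resolvent identity and differentiation along the segment from $A$ to $A'$ give
\begin{equation}\label{eq:lip}
\|\psi(A)-\psi(A')\|_1\le\|A-A'\|_1,\qquad
\Big|\log\frac{\det(\Id+A)}{\det(\Id+A')}\Big|\le\|A-A'\|_1 .
\end{equation}
We use two known facts about log-concave laws.
\begin{itemize}
\item[(K1)] If $y$ follows a normal law with precision matrix $J$, conditioned on a convex set, then $\Var\Phi(y)\le\E\,\nabla\Phi^tJ^{-1}\nabla\Phi$ for smooth $\Phi$, and the marginals of $y$ are log-concave \citep{BL}.
\item[(K2)] If a real random variable $z$ has a log-concave density, then $\Var\Phi(z)\le12\Var(z)\,\E\Phi'(z)^2$ \citep{Bobkov}. If moreover $z\ge0$, then $\Var z\le(\E z)^2$ \citep{KPB}.
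\end{itemize}

Fix $\kappa$ with $\max_p|d_p|<\kappa<\frac12$, and put
\[
w(\lambda)=|\lambda|^{-2\kappa},\qquad T_*=T(w),\qquad |v|_*^2=v^tT_*v=\frac1{2\pi}\int|\hat v|^2w,
\]
where $\hat v(\lambda)=\sum_jv_je^{-ij\lambda}$. On $\R^{2n}$ we use $T_*\oplus T_*$. By (A), $\|f\|$ and $\|f^{-1}\|$ are at most $Cw$, and they are $o(w)$ at the origin. Completing the square under the integral gives
\begin{equation}\label{eq:var}
v^t\Gamma^{-1}v=\sup_z\,(2v^tz-z^t\Gamma z)\le v^tT(f^{-1})v\le C|v|_*^2 ,
\end{equation}
and likewise for $\Gamma_{pp}$ and $f_{pp}$. Since $f$ is comparable to its diagonal part,
\begin{equation}\label{eq:comp}
C^{-1}\Gamma^{-1}\preceq\Gamma_{11}^{-1}\oplus\Gamma_{22}^{-1}\preceq C\,\Gamma^{-1}.
\end{equation}

\begin{Lem}\label{lem:weight}
\begin{itemize}
\item[(a)] If all sums of consecutive entries of $v\in\R^n$ lie in $[-1,1]$, then $|v|_*^2\le C\sum_j|v_j|$.
\item[(b)] The function $a_p[w]$ is integrable on $\R$.
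\item[(c)] For each $\varepsilon>0$ there is a matrix trigonometric polynomial $Q\succeq0$ with real coefficients, of some degree $r$, such that $\|Q-f^{-1}\|\le\varepsilon w$ and
\[
|v^t(\Gamma^{-1}-T(Q))v|\le\varepsilon|v|_*^2
\]
for all $n$ and all $v$ that vanish at the first and last $r$ times. The same holds for $f_{pp}$ and $\Gamma_{pp}$.
\end{itemize}
\end{Lem}
\begin{pf}
Let $D_k(\lambda)=\sum_{l=1}^ke^{il\lambda}$. Since $|D_k(\lambda)|\ge2k/\pi$ for $k\le\pi/|\lambda|$, we have $w\le C\sum_{k\ge1}k^{2\kappa-3}|D_k|^2$. In (a), extend $v$ by zeros. Then
\[
\frac1{2\pi}\int|\hat v|^2|D_k|^2=\sum_j(v_{j+1}+\dots+v_{j+k})^2\le k\sum_j|v_j| .
\]
In (b), $a_p[|D_k|^2](\xi)=2(1-e^{-\xi^2\sigma_p^2(k)/2})/\xi^2$ has integral $C\sigma_p(k)\le Ck$. Both claims follow from $\sum k^{2\kappa-2}<\infty$.

For (c), let $\vartheta$ be even and continuous with values in $[0,1]$, equal to $0$ near the origin and to $1$ outside a small neighborhood of it. Let $Q$ be a Fej\'er mean which is uniformly close to the continuous function $\vartheta f^{-1}$. Since $\|f^{-1}\|=o(w)$ and $\|f\|\le Cw$, we can achieve that both $f^{-1}-Q$ and $(f^{-1}-Q)f(f^{-1}-Q)$ have norm at most $\varepsilon w/2$. The upper bound now follows from \eqref{eq:var}. For the lower bound, choose $\hat z=Q\hat v$ in \eqref{eq:var}, so that $z$ is supported in $\{1,\dots,n\}$, and use $2Q-QfQ=f^{-1}-(f^{-1}-Q)f(f^{-1}-Q)$. \hfill$\Box$
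\end{pf}

Let $Y$ be one of the vectors $Y^{(p)}$. We call a centered random vector $Z$ \emph{side information} if $(Y,Z)$ is Gaussian and $J:=\Cov(Y\mid Z)^{-1}\preceq C_0T_*$, where $C_0$ is the constant in \eqref{eq:var}. Examples are $Z=0$ and the other series. We set
\[
W=J\,(Y-\E[Y\mid Z]),\qquad\text{so that}\qquad\E WW^t=J,\quad\E WY^t=\Id,\quad\E WZ^t=0 .
\]
All estimates below are uniform in the side information.

\begin{Lem}\label{lem:split}
Let $\mathsf V$ be a deterministic matrix with $n$ rows and $\|\mathsf V^tJ\mathsf V\|\le1$. On an extension of the probability space, $Y=Y'+\mathsf V\zeta$, where $\zeta$ is a standard normal vector independent of $(Y',Z)$.
\end{Lem}
\begin{pf}
Put $\zeta=\mathsf V^tW+(\Id-\mathsf V^tJ\mathsf V)^{1/2}\zeta_0$ with an independent standard normal vector $\zeta_0$. Then $\zeta$ is standard normal and uncorrelated with $Z$ and $Y-\mathsf V\zeta$. \hfill$\Box$
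\end{pf}

\section{Proof of Theorem \ref{th:orthant}}

\begin{pf}
Put $z_i=g_i/m_i-1$, $v_i=m_is_i$, $y=\sum_iz_iv_i$, $K=\E yy^t$ and $G=\sum_iv_iv_i^t$. We have to bound $\|K-\psi(G)\|_1$. By (K1) and (K2), $K\preceq\Id$ and $\Var z_i\le1$. Moreover $m_i\partial_iV=b_i+v_i^ty$ with a constant $b_i$.

We first show that every polynomial $\Phi$ satisfies
\begin{equation}\label{eq:weak}
|\E\,z_i\Phi(y)|\le7\eta_i\,\big(\E|\nabla\Phi(y)|^2\big)^{1/2}.
\end{equation}
Given $z_i=t$, write $y=tv_i+y'$. The conditional law of $y'$ is proportional to $e^{-tv_i^ty'}\nu(\mathrm dy')$, where $\nu$ does not depend on $t$. Hence $\chi(t)=\E[\Phi(y)\mid z_i=t]$ has the derivative
\[
\chi'(t)=\E[v_i^t\nabla\Phi(y)\mid z_i=t]-\Cov(\Phi(y),v_i^ty\mid z_i=t).
\]
Applying (K1) within the hyperplane $\{z_i=t\}$ gives $\chi'(t)^2\le4\eta_i^2\,\E[|\nabla\Phi|^2\mid z_i=t]$. Now \eqref{eq:weak} follows from the Cauchy--Schwarz inequality and (K2), as $2\sqrt{12}<7$.

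Integration by parts in $g_i$ gives $\E[g_i\,\partial_iV\,\Psi]=\E[\Psi+g_i\partial_i\Psi]$ for polynomials $\Psi(g)$, since the factor $g_i$ removes the boundary term. Here $g_i\partial_iV=(1+z_i)(b_i+v_i^ty)$. The choice $\Psi=1$ yields $1-b_i=\E\,z_iv_i^ty$. Thus $|1-b_i|\le\eta_i$, which together with $\E|v_i^ty|\le\eta_i$ proves the first claim. By \eqref{eq:weak}, also $|1-b_i|\le7\eta_i^2$. The choice $\Psi=y$ yields
\begin{equation}\label{eq:ibp}
v_i=\E[z_iy]+Kv_i+e_i,\qquad e_i=(b_i-1)\,\E[z_iy]+\E[z_i(v_i^ty)\,y].
\end{equation}
We have $|\E[z_iy]|\le1$. For a unit vector $e$ and $\Phi(y)=(v_i^ty)(e^ty)$, we have $\E|\nabla\Phi|^2\le4\eta_i^2$. So \eqref{eq:weak} gives $|e_i|\le7\eta_i^2+14\eta_i^2$. Multiplying \eqref{eq:ibp} by $v_i^t$ from the right and summing over $i$, we arrive at
\[
G=K(\Id+G)+\sum_ie_iv_i^t .
\]
Therefore $\|K-\psi(G)\|_1\le\sum_i|e_i|\eta_i\le21\sum_i\eta_i^3$. \hfill$\Box$
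\end{pf}

\section{Level crossings}

In this section we consider one component and omit the index $p$. Put $L=\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. For instance, w.o.p.\ $|Y_j|,|W_j|\le L$ and $|X_j|\le n^HL$ for all $j\le n$. The variables whose means we estimate have second moments bounded by a power of $n$, so that such exceptional events can be ignored.

For a level $x\in\R$, define $u(x)\in\R^n$, the number of crossings $N(x)$ and its normalized version $\ell(x)$ by
\[
u_j(x)=\mathbf 1_{\{X_j>x\}}-\mathbf 1_{\{X_{j-1}>x\}},\qquad N(x)=\sum_{j=1}^n|u_j(x)|,\qquad\ell(x)=\frac{N(x)}{\E|Y_1|}.
\]
Let $\nu(x,y)=\#\{0\le j\le n:x<X_j\le y\}$. For $x\le y$ we have $\sum_j|u_j(y)-u_j(x)|\le2\nu(x,y)$. With Lemma \ref{lem:weight}(a), this gives
\begin{equation}\label{eq:u}
\begin{gathered}
|u(x)|_*^2\le CN(x),\qquad|u(y)-u(x)|_*^2\le C\nu(x,y),\\
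|N(y)-N(x)|\le2\nu(x,y).
\end{gathered}
\end{equation}
Let $x_0<\dots<x_n$ be the ordered values of the path. For $0\le i<n$, let $g_i=x_{i+1}-x_i$ be the \emph{gaps}, and put $N_i=N(x_i)\ge1$ and $\ell_i=\ell(x_i)$. The function $u$ is constant on $[x_i,x_{i+1})$, and the vectors $u(x_i)$ depend only on the pattern. Since $\int u_j(x)\dd x=Y_j$,
\begin{equation}\label{eq:gaps}
Y=\sum_ig_i\,u(x_i).
\end{equation}
For a fixed pattern, \eqref{eq:gaps} is a linear bijection from $(0,\infty)^n$ onto the cone of increment vectors with that pattern. Finally, put $\mu_k(t)=\E\int u_j(y)u_{j+k}(y+t)\dd y$, which does not depend on $j$.

The next lemma is in the spirit of Hopf's ratio ergodic theorem, but it is quantitative and holds for all levels at once.

\begin{Lem}\label{lem:ratio}
There is $b>0$, depending only on $\kappa$, such that for fixed $\delta\in(0,1)$ and $r\in\mathbb N$ the following statements hold w.o.p.
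\begin{itemize}
\item[(a)] For all $x\in\R$ we have $|S(x)-\mu\,\ell(x)|\le L^{-3}\ell(x)+L^b$, where $(S(x),\mu)$ is any of the pairs
\[
\big(u(x)^tW,\,1\big),\quad\big(\nu(x,x+\delta),\,\delta\big),\quad\Big(\sum_ju_j(x+s)u_{j+k}(x+t),\,\mu_k(t-s)\Big)
\]
with $|k|\le r$ and $s,t\in\delta\Z\cap[-L^2,L^2]$. The sum is over $1\le j,j+k\le n$.
\item[(b)] $N_ig_i\le L^b$ for all $i$.
\item[(c)] For a given $Z$-measurable set $E\subset\{1,\dots,n\}$ and all $x\in\R$, we have $\sum_{j\in E}|u_j(x)|\le L^{-3}\#E+L^b$. The probability bound is uniform in $E$.
\end{itemize}
\end{Lem}
\begin{pf}
We cut the path into short blocks and move them vertically by independent amounts. Let $q=\lceil L^{7/(1/2-\kappa)}\rceil$ and $\tau=qL^8$. Let $D$ be the smallest multiple of $q$ with $\tau^2D^{2\kappa-1}\le L^{-16}$, and choose $b$ such that $L^b\ge DL^{11}$. Divide time into consecutive blocks $\cB$ of length $q$. We discard the blocks within distance $D$ of $0$ or $n$, which changes each sum by $O(DL)$. Let $S_\cB(x)$ be the part of $S(x)$ with $j\in\cB$, and let $X_\cB$ be the first value of the path in $\cB$.

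\emph{Step 1: one block.} We claim that w.o.p., for all blocks, $S_\cB$ vanishes outside $[X_\cB-2qL,X_\cB+2qL]$ and
\begin{equation}\label{eq:block}
|S_\cB|\le CqL,\qquad\int|S_\cB|\le CqL^2,\qquad\Big|\int S_\cB-\mu q\Big|\le CqL^{-5}.
\end{equation}
All but the last bound follow from $|Y_j|,|W_j|\le L$. For the second pair, $\int S_\cB=\delta q$. For the other two, note that the covariance matrix of $q+2r$ consecutive increments has norm at most $Cq^{2\kappa}$, since $f_{pp}\le Cw$. For the first pair, $\int S_\cB=\sum_{j\in\cB}W_jY_j$ is a Gaussian quadratic form with mean $q$ and variance $q+\sum_{j,k\in\cB}J_{jk}\E Y_jY_k\le Cq^{1+2\kappa}$. Such forms have exponential tails on the scale of their standard deviation. For the third pair, $\int S_\cB$ is a sum of signed lengths of intersections of intervals. It is a $C\sqrt q$-Lipschitz function of $q+2r$ increments with mean $\mu q$, so Gaussian concentration applies. In both cases the deviation is w.o.p.\ at most $q^{1/2+\kappa}L^2\le qL^{-5}$.

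\emph{Step 2: independent shifts.} Split the blocks into $D/q$ classes, such that successive blocks of a class start $D$ steps apart. Fix a class. For each of its blocks, let $\chi_\cB$ be the trapezoidal sequence which equals $1$ within distance $q$ of $\cB$ and vanishes at distance at least $D/4$. The supports are disjoint. If $\chi=\sum t_\cB\chi_\cB$ and $v$ is its sequence of increments, then $|\chi|^2\le D|t|^2$ and $|v|^2\le C|t|^2/D$. Splitting the integral at $|\lambda|=1/D$ gives
\[
|v|_*^2\le D^{2\kappa-2}|\chi|^2+D^{2\kappa}|v|^2\le CD^{2\kappa-1}|t|^2 .
\]
So the matrix $\mathsf V$ whose columns are the increments of the sequences $\tau\chi_\cB$ satisfies $\|\mathsf V^tJ\mathsf V\|\le L^{-14}$. By Lemma \ref{lem:split}, $X=X'+\tau\sum\zeta_\cB\chi_\cB$ with independent standard normal variables $\zeta_\cB$, which are independent of $(X',Z)$.

The vector $W'=W-J\mathsf V\zeta$ is a function of $(X',Z)$, and $\Cov(W-W')\preceq L^{-14}J$. Hence w.o.p.\ $|W_j-W_j'|\le L^{-6}$ for all $j$. We replace $W$ by $W'$ in the blocks of the class. This preserves \eqref{eq:block}, and summed over all classes it changes $S(x)$ by at most $L^{-6}N(x)$. Now $S_\cB(x)=S'_\cB(x-\tau\zeta_\cB)$, where $S'_\cB$ is computed from $(X',W')$. The functions $S'_\cB$ have the properties of Step 1, with $X'_\cB$ in place of $X_\cB$, on an $(X',Z)$-measurable event of overwhelming probability.

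\emph{Step 3: a fixed level.} Condition on $(X',Z)$, so that the $S_\cB(x)$ are independent. Let $\varphi_\tau$ be the centered normal density with variance $\tau^2$. If $|x-X'_\cB|\le\tau L$, then $\varphi_\tau(x-y)=\varphi_\tau(x-X'_\cB)(1+O(L^{-6}))$ for $y$ in the support of $S'_\cB$. Otherwise both values are $O(e^{-L^2/4})$. Put $\ell'(x)=q\sum_\cB\varphi_\tau(x-X'_\cB)$, where the sum is over the class. By \eqref{eq:block}, the sum of the $S_\cB(x)$ over the class has conditional mean $(\mu+O(L^{-4}))\ell'(x)+O(1)$ and conditional variance at most $CqL^3\ell'(x)+1$. By Bernstein's inequality, it deviates from its mean w.o.p.\ by at most
\[
CL\sqrt{qL^3\ell'(x)}+CqL^3\le L^{-4}\ell'(x)+CqL^9 .
\]
Let $\tilde\ell$ be the sum of the functions $\ell'$ over all classes. It is the same for all pairs, and w.o.p.
\begin{equation}\label{eq:tilde}
|S(x)-\mu\tilde\ell(x)|\le CL^{-4}\tilde\ell(x)+L^{-6}N(x)+CDL^9 .
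\end{equation}
For $k=s=t=0$, the third pair is $(N(x),\E|Y_1|)$. This allows us to eliminate $\tilde\ell$ and proves (a) for a fixed $x$.

For $0<t\le1$, the contribution of a class to $\nu(x,x+t)$ is a sum of conditionally independent variables in $[0,q]$ with total mean at least $t\ell'(x)/2-1$. By Bernstein's inequality, w.o.p.
\begin{equation}\label{eq:visit}
\nu(x,x+t)\ge t\,\tilde\ell(x)/4-CDL^2 .
\end{equation}
Similarly, for $j$ in a block of the class, the conditional probability of $u_j(x)\ne0$ is at most $L/\tau$, and $E$ is fixed by the conditioning. So w.o.p.\ $\sum_{j\in E}|u_j(x)|\le2L\tau^{-1}\#E+CDL^2$, which is (c) for a fixed $x$.

\emph{Step 4: all levels.} Fix $A\in\mathbb N$. By a union bound, the estimates of Step 3 hold w.o.p.\ for all $x\in n^{-A}\Z$ with $|x|\le2nL$, and \eqref{eq:visit} holds for all $t\in n^{-A}\Z\cap(0,1]$. Both sides of the inequalities in (a) and (c) are step functions of $x$, and the left-hand sides vanish for $|x|>2nL$. All jumps lie at points $X_j-s$ with $s\in\delta\Z\cap[-L^2,L^2]$. The variables $X_j-X_k$, $j\ne k$, have uniformly bounded densities. So, except with probability $O(n^{3-A})$, distinct jump points are more than $8n^{-A}$ apart. As $A$ is arbitrary, (a) and (c) follow.

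On the same event, the gap $(x_i,x_{i+1})$, whose length is at most $L$, contains grid points $x$ and $x+t$ with $g_i/(2L)\le t\le1$. Then $\nu(x,x+t)=0$, and \eqref{eq:tilde} and \eqref{eq:visit} give $N_ig_i\le CDL^{10}$. This is (b). \hfill$\Box$
\end{pf}

Lemma \ref{lem:ratio} is informative only at levels that are crossed often. We now show that the other levels form a small part of the range.

\begin{Lem}\label{lem:sparse}
There is $\varepsilon_1>0$ such that
\[
\E\int_{x_0}^{x_n}N(x)^{-1/2}\dd x=O(n^{H-\varepsilon_1}).
\]
\end{Lem}
\begin{pf}
Fix $j\le n$, and let $t$ run through the powers of two in $[n^{1/4},n^{1/2}]$. Their number is of exact order $L$. Put $U_t=t^{-H}(X_{j+t}-X_j)$. Let $v_t$ be the sequence of increments of the tent function with support $[j+t/2,j+3t/2]$ and height $t^H$ at $j+t$. Then $|\hat v_t(\lambda)|\le Ct^H\min(t|\lambda|,(t|\lambda|)^{-1})$. With $\theta(x)=\min(x,1/x)^{\min(H,1-H)}$, condition (A) gives
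\[
|\E U_tU_{t'}|+\int_{-\pi}^\pi\frac{|\hat v_t\hat v_{t'}|}{f_{pp}}\dd\lambda\le C\int_0^\infty\theta(t\lambda)\,\theta(t'\lambda)\frac{\mathrm d\lambda}\lambda .
\]
The sum of the right-hand side over $t'$ is bounded uniformly in $t$. Thus $\Cov(U)\preceq C\,\Id$. Moreover, by \eqref{eq:var}, we can apply Lemma \ref{lem:split} with $2n$ in place of $n$, with $Z=0$, and with columns $cv_t$ for a small constant $c>0$. We obtain $U_t=U_t'+c\zeta_t$, where the $\zeta_t$ are independent, standard normal and independent of $(U',Y_1,\dots,Y_j)$.

Since $\Cov(U')\preceq C\,\Id$, there is a constant $C_1$ with $\Prob(|U'|^2>C_1L)\le n^{-4}$. If $|U'|^2\le C_1L$, at least half of the $|U'_t|$ are bounded by a constant. In that case, the conditional probability that $\min_tU_t>-1$ or $\max_tU_t<1$ is at most $n^{-\varepsilon_0}$ for some $\varepsilon_0\in(0,\frac12)$.

Let $\rho_1<\rho_2<\dots$ be the times at which a fixed level $x$ is crossed. The event $\{\rho_k=j\}$ depends only on $Y_1,\dots,Y_j$. If it occurs, $|Y_j|\le L$, $\min_tU_t\le-1$ and $\max_tU_t\ge1$, then $\rho_{k+1}\le j+\sqrt n$. Summation over $j$ gives
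\[
\Prob(\rho_k\le n,\ \rho_{k+1}>\rho_k+\sqrt n)\le Cn^{-\varepsilon_0}.
\]
Consequently $\Prob(\rho_1\le n-n^{3/4},\,N(x)\le n^{\varepsilon_0/2})\le Cn^{-\varepsilon_0/2}$. We integrate this bound over $|x|\le n^HL$. The levels first crossed between the times $n-n^{3/4}$ and $n$ have expected measure $O(n^{3H/4})$, by stationarity. The levels with $N(x)>n^{\varepsilon_0/2}$ contribute at most $n^{-\varepsilon_0/4}\E R_n$. \hfill$\Box$
\end{pf}

\section{Proof of Theorem \ref{th:main}}

Fix a small $\delta>0$. Constants $C$ do not depend on $\delta$ or on the number $\varepsilon$ introduced below, whereas $O(\cdot)$ and $o(\cdot)$ may. For one component, let
\[
\cG=\{x\in\delta\Z:\ell(x)\ge L^{b+4}\},
\]
and let $F$ be the matrix with columns $\sqrt{\delta/\ell(x)}\,u(x)$, $x\in\cG$. We write $\cG_p$ and $F_p$ if the component matters. These objects do not depend on the side information. By \eqref{eq:u},
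\begin{equation}\label{eq:F}
\|T_*^{1/2}F\|_2^2\le C\delta\,\#\cG\le C(R_n+1).
\end{equation}
If $x\in\delta\Z\setminus\cG$, then Lemma \ref{lem:ratio}(a) and \eqref{eq:u} show that w.o.p.
\begin{equation}\label{eq:bad}
N\le CL^{b+4}\quad\text{on }[x,x+\delta].
\end{equation}
Hence Lemma \ref{lem:sparse} implies
\begin{equation}\label{eq:few}
\E\,\#\big((\delta\Z\cap[x_0,x_n])\setminus\cG\big)=o(n^H).
\end{equation}

We first determine the covariance of the increments given the patterns.

\begin{Lem}\label{lem:post}
Consider either of the following situations.
\begin{itemize}
\item[(i)] $K=\Cov(Y^{(p)}\mid\Pi^{(p)},Z)$ for side information $Z$ with matrix $J$, $F=F_p$ and $H=H_p$.
\item[(ii)] $K=\Cov((Y^{(1)},Y^{(2)})\mid\Pi^{(1)},\Pi^{(2)})$, $J=\Gamma^{-1}$, $F=F_1\oplus F_2$ and $H=H^*$.
\end{itemize}
Uniformly in $Z$ and in deterministic symmetric $M$ with $-CJ\preceq M\preceq CJ$,
\[
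\E\,\big|\tr(MK)-\tr\big(F^tMF(\Id+F^tJF)^{-1}\big)\big|\le\big(C\sqrt\delta+o(1)\big)\,n^H .
\]
\end{Lem}
\begin{pf}
Consider (i). By \eqref{eq:gaps}, the conditional law of the gaps is of the form in Theorem \ref{th:orthant}, with $s_i=J^{1/2}u(x_i)$ and $\partial_iV=u(x_i)^tW$. Let $m_i$ be the conditional mean of $g_i$. Then $\eta_i\le Cm_i\sqrt{N_i}$ by \eqref{eq:u}. The numbers $N_i$ are functions of the pattern. So Jensen's inequality and Lemmas \ref{lem:ratio}(b) and \ref{lem:sparse} give, for $k=1,2,3$,
\begin{equation}\label{eq:mom}
\E\sum_iN_i^{k-3/2}m_i^k\le\E\sum_i(N_ig_i)^{k-1}\,N_i^{-1/2}g_i=O(n^{H-\varepsilon_1/2}).
\end{equation}
Put $G=\sum_im_i^2u(x_i)u(x_i)^t$. Theorem \ref{th:orthant} and the case $k=3$ yield
\begin{equation}\label{eq:KG}
\E\,\big\|J^{1/2}KJ^{1/2}-\psi(J^{1/2}GJ^{1/2})\big\|_1=o(n^H).
\end{equation}

Next we compare $G$ with $FF^t$ in the norm $\|A\|_*=\|T_*^{1/2}AT_*^{1/2}\|_1$. Assign the index $i$ to the point $x\in\delta\Z$ with $x<x_i\le x+\delta$. The indices assigned to points outside $\cG$ contribute at most $C\sum N_im_i^2$ to $\|G\|_*$. By \eqref{eq:bad} and \eqref{eq:mom} with $k=2$, this has mean $o(n^H)$.

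Let $x\in\cG$. By Lemma \ref{lem:ratio}(a), the number of indices assigned to $x$ is $(\delta+O(L^{-3}))\ell(x)$. By \eqref{eq:u}, each of them satisfies $|u(x_i)-u(x)|_*^2\le C\delta\ell(x)$ and $|\ell_i-\ell(x)|\le C\delta\ell(x)\le\ell(x)/2$. Summing over these indices, we get
\begin{equation}\label{eq:cell}
\Big\|\sum_i\ell_i^{-2}u(x_i)u(x_i)^t-\frac\delta{\ell(x)}u(x)u(x)^t\Big\|_*\le C\delta^{3/2},\qquad\sum_i\ell_i^{-1}\le C\delta .
\end{equation}
It remains to replace $m_i^2$ by $\ell_i^{-2}$ for the indices assigned to $\cG$. For them, Lemma \ref{lem:ratio}(a) gives $\partial_iV=\ell_i(1+O(L^{-3}))$, and hence
\[
N_i\,|m_i^2-\ell_i^{-2}|\le C\big(|m_i\partial_iV-1|+L^{-3}\big)\big(m_i+\ell_i^{-1}\big).
\]
By Theorem \ref{th:orthant}, the conditional mean of $|m_i\partial_iV-1|$ is at most $Cm_i\sqrt{N_i}$. The sum of the corresponding terms has mean $o(n^H)$, by \eqref{eq:mom} with $k=1,2$. The terms with the factor $L^{-3}$ have total mean $O(L^{-3}n^H)$, by $\E\sum m_i=\E R_n$ and \eqref{eq:cell}. Since $\delta\,\#\cG\le R_n+1$, we conclude that
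\[
\E\|G-FF^t\|_*\le\big(C\sqrt\delta+o(1)\big)\,n^H .
\]
By \eqref{eq:lip} and $J\preceq CT_*$, we may replace $G$ by $FF^t$ in \eqref{eq:KG} at this cost. Now
\[
\psi(J^{1/2}FF^tJ^{1/2})=J^{1/2}F(\Id+F^tJF)^{-1}F^tJ^{1/2},
\]
and the claim follows by taking the trace against $J^{-1/2}MJ^{-1/2}$, whose norm is at most $C$.

In case (ii) we apply Theorem \ref{th:orthant} to the $2n$ gaps of both series. Again $\eta_i\le Cm_i\sqrt{N_i}$, by \eqref{eq:var}. For a gap of the first series,
\[
\partial_iV=u(x_i)^t\,(\Gamma^{-1})_{11}\big(Y^{(1)}-\E[Y^{(1)}\mid Y^{(2)}]\big),
\]
which is $u(x_i)^tW$ for the side information $Z=Y^{(2)}$. The second series is symmetric. The matrix $G$ is block diagonal, and the estimates above apply to each block. \hfill$\Box$
\end{pf}

The next lemma shows that $F^tJF$ is close to a Toeplitz matrix indexed by levels, and that the two series decouple.

\begin{Lem}\label{lem:szego}
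Put $\mathcal S_p(\phi)=\frac1{2\pi}\int_\R\log(1+a_p[\phi](\xi))\dd\xi$.
\begin{itemize}
\item[(a)] If $(J,\phi)$ is $(\Gamma_{pp}^{-1},1/f_{pp})$ or $((\Gamma^{-1})_{pp},(f^{-1})_{pp})$, then
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{-H_p}\,\E\,\big|\log\det(\Id+F_p^tJF_p)-\mathcal S_p(\phi)R_n^{(p)}\big|=0 .
\]
\item[(b)] For fixed $\delta$, we have $\E\|F_1^t(\Gamma^{-1})_{12}F_2\|_1=o(n^{H^*})$.
\end{itemize}
\end{Lem}
\begin{pf}
(a) We omit the index $p$. Let $\varepsilon\in(0,1)$. Lemma \ref{lem:weight}(c), or its diagonal block, provides an even trigonometric polynomial $Q=\sum_{|k|\le r}Q_ke^{-ik\lambda}\ge0$ that approximates $\phi$ and $J$. Setting the first and last $r$ rows of $F$ to zero changes each column by $o(1)$ in the norm $|\cdot|_*$, because $\ell\ge L^{b+4}$ on $\cG$. So Lemma \ref{lem:weight}(c), \eqref{eq:F} and H\"older's inequality for matrix norms give
\begin{equation}\label{eq:band}
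\|F^t(J-T(Q))F\|_1\le(C\varepsilon+o(1))(R_n+1).
\end{equation}

Put $\mu(t)=\sum_kQ_k\mu_k(t)$. This function has Gaussian tails. Let $x,y\in\cG$ with $|x-y|\le L^2$. Lemma \ref{lem:ratio}(a) with $k=0$ and $s=t=y-x$ gives $\ell(y)=\ell(x)(1+O(L^{-3}))$. With $s=0$ and $t=y-x$, it then gives
\[
(F^tT(Q)F)_{xy}=\delta\mu(y-x)+O(L^{-3}).
\]
For $|x-y|>L^2$ this entry vanishes, since all increments are at most $L$ in absolute value. Bounding row sums, we see that $F^tT(Q)F$ differs from $(\delta\mu(y-x))_{x,y\in\cG}$ by $o(1)$ in operator norm, and hence by $o(1)\,\#\cG$ in trace norm.

The Fourier transform of $u_j$ in the level variable is $(e^{i\xi X_j}-e^{i\xi X_{j-1}})/(i\xi)$. For fixed $\xi$, the expected product of its value at time $j+k$ with the conjugate of its value at time $j$ is the $k$-th Fourier coefficient of $\omega(\xi,\cdot)$. By Plancherel's theorem,
\[
\mu(t)=\frac1{2\pi}\int_\R a[Q](\xi)\,e^{-i\xi t}\dd\xi .
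\]
Thus $(\delta\mu(y-x))_{x,y\in\delta\Z}$ is the Toeplitz matrix of the integrable function $a_\delta(\lambda)=\sum_{k\in\Z}a[Q]((\lambda+2\pi k)/\delta)\ge0$. Adding one row and column to a positive semidefinite matrix $A$ changes $\log\det(\Id+A)$ by at most the new diagonal entry, provided the enlarged matrix is positive semidefinite. By \eqref{eq:few}, we may therefore enlarge $\cG$ to $\delta\Z\cap[x_0,x_n]$, which consists of $R_n/\delta+O(1)$ consecutive points. Szeg\H{o}'s theorem and \eqref{eq:lip} now give
\[
\E\,\Big|\log\det(\Id+F^tT(Q)F)-\frac{R_n}{2\pi\delta}\int_{-\pi}^\pi\log(1+a_\delta)\dd\lambda\Big|=o(n^H).
\]
The factor of $R_n$ differs from $\mathcal S(Q)$ by at most $\int_{|\xi|>\pi/\delta}a[Q]\dd\xi$, which tends to $0$ with $\delta$. Moreover $|\mathcal S(Q)-\mathcal S(\phi)|\le\varepsilon\int a[w]\dd\xi\le C\varepsilon$. In view of \eqref{eq:band}, the claim follows by letting first $\delta$ and then $\varepsilon$ tend to zero.

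(b) Let $Q$ be the matrix polynomial from Lemma \ref{lem:weight}(c). As in \eqref{eq:band}, replacing $(\Gamma^{-1})_{12}$ by $T(Q_{12})$ costs at most $(C\varepsilon+o(1))n^{H^*}$ in the mean. For $y\in\delta\Z$, let $E_y$ be the set of times within distance $r$ of a crossing of $y$ by the second series. Let $N(x,y)$ be the number of crossings of $x$ by the first series at times in $E_y$. Then
\[
(F_1^tT(Q_{12})F_2)_{xy}=O\Big(N(x,y)\big/\sqrt{\ell^{(1)}(x)\,\ell^{(2)}(y)}\Big).
\]
Apply Lemma \ref{lem:ratio}(c) with $Z=Y^{(2)}$ to each $E_y$ with $|y|\le nL$. It follows that w.o.p.\ $N(x,y)=O(L^{-3}\ell^{(2)}(y))$ for all $x$ and all $y\in\cG_2$. Each time belongs to $O(L)$ of the sets $E_y$, so that $\sum_yN(x,y)=O(L\,\ell^{(1)}(x))$. Consequently
\[
\|F_1^tT(Q_{12})F_2\|_2^2=O(L^{-2}\,\#\cG_1).
\]
The rank is at most $\#\cG_1$, so the trace norm is $O(L^{-1}\#\cG_1)$. Its mean is $o(n^{H^*})$, and $\varepsilon$ was arbitrary. \hfill$\Box$
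\end{pf}

We can now prove Theorem \ref{th:main}.

\begin{pf}
Since $\Pi^{(p)}$ is a function of $Y^{(p)}$, the chain rule for information densities gives
\begin{equation}\label{eq:chain}
\Lambda_n-\Lambda_n^{\ord}=i_1+i_2-i_{12},
\end{equation}
where $i_p=i(Y^{(1)};Y^{(2)}\mid\Pi^{(p)})$ and $i_{12}=i(Y^{(1)};Y^{(2)}\mid\Pi^{(1)},\Pi^{(2)})$.

\emph{The terms $i_1$ and $i_2$.} Let $\Sigma=\Cov(Y^{(2)}\mid Y^{(1)})$ and $A=\Sigma^{-1/2}\Gamma_{21}\Gamma_{11}^{-1}$. On an extension of the probability space there is an $n$-dimensional Brownian motion $\mathsf B$, independent of $Y^{(1)}$, such that $Z_s=sAY^{(1)}+\mathsf B_s$ satisfies $Z_1=\Sigma^{-1/2}Y^{(2)}$. Put $M=A^tA$. For $s\in[0,1]$, the vector $Z_s$ is side information with matrix $J_s=\Gamma_{11}^{-1}+sM$. Here $J_1=(\Gamma^{-1})_{11}$, and $M\preceq CJ_s$ by \eqref{eq:comp}. Let
\[
K_s=\Cov(Y^{(1)}\mid\Pi^{(1)},Z_s),\qquad e_s=A\big(Y^{(1)}-\E[Y^{(1)}\mid\Pi^{(1)},Z_s]\big).
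\]
With $\mathcal E_s(y)=\exp(Z_s^tAy-\frac s2|Ay|^2)$, we have
\[
i_1=\log\mathcal E_1(Y^{(1)})-\log\int\mathcal E_1(y)\,\Prob(Y^{(1)}\in\mathrm dy\mid\Pi^{(1)}).
\]
It\^o's formula turns this into the pointwise form of Duncan's identity \citep{VW},
\[
i_1=\frac12\int_0^1|e_s|^2\dd s+\int_0^1e_s^t\dd\mathsf B_s .
\]
Given $(\Pi^{(1)},Z_s)$, the mean of $|e_s|^2$ is $\tr(MK_s)$. By (K1), its variance is at most $4\|AJ_s^{-1}A^t\|\tr(MK_s)\le C\tr(MK_s)$. Lemma \ref{lem:post} and \eqref{eq:F} show that $\E\tr(MK_s)=O(n^{H_1})$ uniformly in $s$. Together with the It\^o isometry, this gives
\[
\E\,\Big|i_1-\frac12\int_0^1\tr(MK_s)\dd s\Big|=O(n^{H_1/2}).
\]
By Lemma \ref{lem:post}, up to an error of mean $(C\sqrt\delta+o(1))n^{H_1}$ in absolute value, the integral equals
\[
\int_0^1\tr\big(F_1^tMF_1(\Id+F_1^tJ_sF_1)^{-1}\big)\dd s=\log\frac{\det(\Id+F_1^tJ_1F_1)}{\det(\Id+F_1^tJ_0F_1)} .
\]
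By \eqref{eq:c}, $2c_1=\mathcal S_1((f^{-1})_{11})-\mathcal S_1(1/f_{11})$. Applying Lemma \ref{lem:szego}(a) and letting $\delta\to0$, we obtain $\E|i_1-c_1R_n^{(1)}|=o(n^{H_1})$. In the same way, $\E|i_2-c_2R_n^{(2)}|=o(n^{H_2})$.

\emph{The term $i_{12}$.} Let $\mathsf P$ be the law of $(Y^{(1)},Y^{(2)})$ given both patterns, $K$ its covariance matrix and $\mathsf P'$ the product of its marginals. Let $J=\Gamma^{-1}$, and let $M$ be obtained from $J$ by setting the two diagonal blocks to zero. Both laws are supported on the same product of cones. There, $\log(\mathrm d\mathsf P/\mathrm d\mathsf P')$ equals $-y_1^tJ_{12}y_2$ plus a function of $y_1$ plus a function of $y_2$. Its mean under $\mathsf P'$ is nonpositive. Therefore
\[
\int\log\frac{\mathrm d\mathsf P}{\mathrm d\mathsf P'}\dd\mathsf P\le\int\log\frac{\mathrm d\mathsf P}{\mathrm d\mathsf P'}\dd(\mathsf P-\mathsf P')=-\frac12\tr(MK).
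\]
By \eqref{eq:comp}, $-CJ\preceq M\preceq CJ$. So Lemma \ref{lem:post}(ii) gives
\[
\E\,i_{12}\le\E\|F_1^tJ_{12}F_2\|_1+\big(C\sqrt\delta+o(1)\big)\,n^{H^*}.
\]
By Lemma \ref{lem:szego}(b), and since $\delta$ is arbitrary, $\E\,i_{12}=o(n^{H^*})$. Finally, $\E e^{-i_{12}}\le1$ implies that the negative part of $i_{12}$ has mean at most $1$. Hence $\E|i_{12}|=o(n^{H^*})$, and the theorem follows from \eqref{eq:chain}. \hfill$\Box$
\end{pf}

\begin{thebibliography}{99}
\bibitem[Amig\'o et al.(2005)]{AKK} Amig\'o, J.M., Kennel, M.B., Kocarev, L., 2005. The permutation entropy rate equals the metric entropy rate for ergodic information sources and ergodic dynamical systems. Physica D 210, 77--95.
\bibitem[Bandt et al.(2002)]{BKP} Bandt, C., Keller, G., Pompe, B., 2002. Entropy of interval maps via permutations. Nonlinearity 15, 1595--1602.
\bibitem[Bandt and Pompe(2002)]{BP} Bandt, C., Pompe, B., 2002. Permutation entropy: a natural complexity measure for time series. Phys. Rev. Lett. 88, 174102.
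\bibitem[Betken et al.(2021)]{Betken} Betken, A., Buchsteiner, J., Dehling, H., M\"unker, I., Schnurr, A., Woerner, J.H.C., 2021. Ordinal patterns in long-range dependent time series. Scand. J. Stat. 48, 969--1000.
\bibitem[Bobkov(1999)]{Bobkov} Bobkov, S.G., 1999. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. 27, 1903--1921.
\bibitem[Bochkina and Green(2014)]{BG} Bochkina, N.A., Green, P.J., 2014. The Bernstein--von Mises theorem and nonregular models. Ann. Statist. 42, 1850--1878.
\bibitem[Brascamp and Lieb(1976)]{BL} Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.
\bibitem[Duncan(1970)]{Duncan} Duncan, T.E., 1970. On the calculation of mutual information. SIAM J. Appl. Math. 19, 215--220.
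\bibitem[Gonzalez Acosta and Kowalski(2026)]{GK} Gonzalez Acosta, G., Kowalski, A.M., 2026. Mutual information-entropy plane: a new quantifier space for time series analysis. arXiv:2608.23456.
\bibitem[Haruna and Nakajima(2013)]{HN} Haruna, T., Nakajima, K., 2013. Permutation complexity and coupling measures in hidden Markov models. Entropy 15, 3910--3930. Numbering as in arXiv:1204.1821.
\bibitem[Hoff et al.(2014)]{HNW} Hoff, P.D., Niu, X., Wellner, J.A., 2014. Information bounds for Gaussian copulas. Bernoulli 20, 604--622.
\bibitem[Karlin et al.(1961)]{KPB} Karlin, S., Proschan, F., Barlow, R.E., 1961. Moment inequalities of P\'olya frequency functions. Pacific J. Math. 11, 1023--1033.
\bibitem[Kechagias and Pipiras(2015)]{KP} Kechagias, S., Pipiras, V., 2015. Definitions and representations of multivariate long-range dependent time series. J. Time Ser. Anal. 36, 1--25.
\bibitem[N\"u{\ss}gen and Schnurr(2021)]{NS} N\"u{\ss}gen, I., Schnurr, A., 2021. Ordinal pattern dependence in the context of long-range dependence. Entropy 23, 670. arXiv:2105.00724.
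\bibitem[Peccati and Tudor(2005)]{PT} Peccati, G., Tudor, C.A., 2005. Gaussian limits for vector-valued multiple stochastic integrals. S\'eminaire de Probabilit\'es XXXVIII, 247--262.
\bibitem[Schnurr(2014)]{S14} Schnurr, A., 2014. An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series. Stat. Papers 55, 919--931.
\bibitem[Schnurr and Dehling(2017)]{SD} Schnurr, A., Dehling, H., 2017. Testing for structural breaks via ordinal pattern dependence. J. Amer. Statist. Assoc. 112, 706--720.
\bibitem[Sinn and Keller(2011)]{SK} Sinn, M., Keller, K., 2011. Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. Comput. Statist. Data Anal. 55, 1781--1790.
\bibitem[Strassen(1962)]{Strassen} Strassen, V., 1962. Asymptotische Absch\"atzungen in Shannons Informationstheorie. Trans. Third Prague Conf. Information Theory, 689--723.
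\bibitem[Venkat and Weissman(2012)]{VW} Venkat, K., Weissman, T., 2012. Pointwise relations between information and estimation in Gaussian noise. IEEE Trans. Inform. Theory 58, 6264--6281.
\bibitem[Wiener and Masani(1957)]{WM} Wiener, N., Masani, P., 1957. The prediction theory of multivariate stochastic processes, I. Acta Math. 98, 111--150.
\bibitem[Xie and Zhu(2026)]{XZ} Xie, Z., Zhu, L., 2026. Nonsense rank correlations between independent random walks. arXiv:2611.20572.
\end{thebibliography}
\end{document}
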